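# A Short Regret Analysis for Cascading Bandits with Two-Level Feedback

Claude

*Autonomous unpublished manuscript*

***Abstract*—Cheng, Huang, Shen and Yang showed that the two-level Cost-aware Cascading UCB (CC-UCB) algorithm has logarithmic regret, and that only arms outside the optimal list contribute to the logarithmic term. We give a short, self-contained proof with explicit constants. The regret of each step is charged to the single arm at which the cascade stops, so the analysis compares no lists and tracks one counter per arm. One counting observation then controls both optimal and suboptimal arms. We also identify a non-degeneracy condition that the original statement omits and without which it is false.**

***Index Terms*—Cascading bandits, regret analysis, Pandora's box, sleeping bandits.**

## I. Introduction

In a cost-aware cascading bandit (CCB) [1], a learner pays to examine arms in an order of its choice and stops at the first acceptable one. Cheng et al. [2] added a second action, which is taken on that arm and may fail. In their application to mobility management, a device measures neighboring base stations until it finds a strong signal, and a handover is then attempted. Their main result [2, Theorem 2] bounds the regret of two-level CC-UCB by one logarithmic term per suboptimal arm, plus a constant.

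The proof in [2] extends that of [1] and rests on eight lemmas and a separately proved offline theorem. It shows that the optimal arms are rarely misordered, and then bounds the effect of inserting other arms into a correctly ordered list. Much of the work arises because each arm has two sample sizes, one for each level, which must be related by concentration inequalities and tuned thresholds. Recent analyses of related models also work with lists. Kaluguri and Karamchandani [3] use the same split by order for noisy cascades. Tamakoshi and Ito [4] sharpen the gap dependence for single-level CCB through intermediate policies that repair the list one position at a time.

This paper simplifies the argument in three ways. First, an exact identity writes the regret of a step as the difference of two indices. It proves the offline theorem and replaces the comparison of lists. Second, we bound the error of an index through the second-level sample size alone, so no concentration between the two sample sizes is needed. Third, the count that gives the logarithmic term also gives the constant term when compared with one binomial variable. Lemmas 3–5 of [2] and the misordering event have no counterpart here, and the only external result used is Hoeffding's inequality.

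The ingredients have precedents. The index is Weitzman's reservation value [5], and the identity is a case of the amortization lemma of Kleinberg, Waggoner and Weyl [6, Lemma 1], which is also used for online Pandora's box in [7]. It turns the cascade into a sleeping bandit [8], to which we apply the usual UCB count [9]. The principle that few mistakes force linearly many optimal plays, and hence bounded regret, is known from contextual bandits [10], [11]. Our contribution is to combine these ideas into a short proof for the two-level model.

## II. Two-Level CCB Model

At step $t$, each arm $i\in[K]$ has a status $X_{i,t}$, an outcome $Y_{i,t}\in\{0,1\}$ and a cost $C_{i,t}$. These triples are independent across arms and steps, and their laws do not depend on $t$. The bounded costs are normalized to $[0,1]$, as in [1] and as the confidence radii of [2] presuppose. Call arm $i$ *available* if $X_{i,t}\ge\gamma$, and write
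$$p_i=\mathbb P[X_{i,t}\ge\gamma]>0,\qquad q_i=\mathbb P[Y_{i,t}=1\mid X_{i,t}\ge\gamma],\qquad c_i=\mathbb E[C_{i,t}].$$

Using past observations, the learner forms an ordered list $I_t$. It examines the listed arms in turn, observing their statuses and costs, until one is available. That arm is *selected*, and its outcome is observed. Let $\tilde I_t$ be the set of examined arms and $J_t$ the selected arm, with $J_t=0$ if there is none. The net reward is
$$r_t=\sum_{i\in[K]}\mathbb 1(i\in\tilde I_t)\big(Y_{i,t}\mathbb 1(X_{i,t}\ge\gamma)-C_{i,t}\big).\tag{1}$$
The regret is $R(T)=Tr^*-\mathbb E\sum_{t=1}^T r_t$, where $r^*$ is the largest expected net reward of any list.

The past and the statuses of the *other* arms determine whether $i$ is examined. Therefore,
$$\text{the past and }\mathbb 1(i\in\tilde I_t)\text{ are jointly independent of }(X_{i,t},Y_{i,t},C_{i,t}).\tag{2}$$

## III. Optimal Offline Policy

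Define the *index* $g_i:=q_i-c_i/p_i\le1$, and set $g_0:=0$. As in [2], we assume the following.

**Assumption 1** *No arm has index zero.*

Label the arms so that $g_1\ge\dots\ge g_L>0>g_{L+1}\ge\dots\ge g_K$, and let $I^*=[1,\dots,L]$. Let $J_t^*$ be the first available arm of $I^*$ at step $t$, or $0$ if there is none.

**Lemma 1** *Under any policy, $\mathbb E[r_t]=\mathbb E[g_{J_t}]$.*

*Proof:* Arm $i$ is selected exactly when it is examined and available. By (2), $\mathbb P[J_t=i]=p_i\,\mathbb P[i\in\tilde I_t]$. By (1) and (2),
$$\mathbb E[r_t]=\sum_i\mathbb P[i\in\tilde I_t]\,(p_iq_i-c_i)=\sum_i\mathbb P[J_t=i]\,g_i.\qquad\blacksquare$$

**Theorem 1** ([2, Theorem 1]) *The list $I^*$ is optimal, and*
$$r^*=\mathbb E[g_{J_t^*}]=\sum_{i=1}^L(p_iq_i-c_i)\prod_{j<i}(1-p_j).$$

*Proof:* Every list yields either $0$ or an available arm, and $J^*_t$ has the largest index among these options. Apply Lemma 1. $\blacksquare$

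The expected regret of step $t$ is therefore the expectation of the *loss*
$$\ell_t:=g_{J^*_t}-g_{J_t},\qquad 0\le\ell_t\le1-g_{J_t}.\tag{3}$$

## IV. Online Algorithm

### A. Two-Level CC-UCB

Let $N_{i,t}$ and $M_{i,t}$ count the examinations and the selections of arm $i$ before step $t$. The sample means $\hat p_{i,t}$ and $\hat c_{i,t}$ use $N_{i,t}$ observations, and $\hat q_{i,t}$ uses $M_{i,t}$. For a fixed $\alpha\ge1.5$, put
$$u_{i,t}=\sqrt{\frac{\alpha\log t}{N_{i,t}}},\qquad v_{i,t}=\sqrt{\frac{\alpha\log t}{M_{i,t}}},$$
$$U_{i,t}=\hat p_{i,t}+u_{i,t},\qquad V_{i,t}=\hat q_{i,t}+v_{i,t},\qquad L_{i,t}=\max(\hat c_{i,t}-u_{i,t},0).$$
If $M_{i,t}=0$, then $v_{i,t}=V_{i,t}=\infty$. Since $M_{i,t}\le N_{i,t}$, we always have $u_{i,t}\le v_{i,t}$.

**Algorithm 1** (Two-level CC-UCB [2]). At step $1$, examine every arm. At each step $t\ge2$:

1. List the arms with $\sigma_{i,t}:=\min(V_{i,t},1)-L_{i,t}/U_{i,t}>0$.
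2. Sort them by decreasing $\theta_{i,t}:=V_{i,t}-L_{i,t}/U_{i,t}$, breaking ties arbitrarily.
3. Play this list and update the estimates.

### B. Regret Upper Bound

For $j\in I^*$, call a step a *$j$-step* if $j$ is the only available arm with index at least $g_j$. Regardless of the learner's actions, steps are $j$-steps independently with probability
$$\rho_j:=p_j\prod_{i\ne j:\ g_i\ge g_j}(1-p_i).$$

**Assumption 2** *$\rho_j>0$ for every $j\in I^*$.*

This holds whenever all $p_i<1$. If the optimal arms have distinct indices, as the analysis in [2] assumes, it says only that every arm of $I^*$ can be reached when $I^*$ is played. The condition is not stated in [2], but Remark 1 shows that the theorem fails without it.

**Theorem 2** ([2, Theorem 2]) *Under Assumptions 1 and 2, Algorithm 1 satisfies*
$$R(T)\le\sum_{i\in[K]\setminus I^*}\big(c_i+p_i(1-q_i)\big)\,h_i\log T+O(1),\tag{4}$$
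*where the $O(1)$ term does not depend on $T$, and*
$$h_i=\frac{4\alpha\,(p_i^2+p_i+c_i)^2}{p_i^3\,(c_i-p_iq_i)^2}.$$

The proof has three parts. Part I shows that the confidence intervals are likely to hold throughout the most recent half of the history. Part II counts the steps with positive loss, and Part III adds up their losses. We use the constants
$$\kappa_i:=2+\frac{2(c_i+p_i)}{p_i^2},\qquad \Delta_i:=\min\{g_j-g_i:\ 0\le j\le L,\ g_j>g_i\},\qquad m_i:=\frac{\alpha\kappa_i^2}{\Delta_i^2},$$
where $\min\emptyset=\infty$, and we put $m:=\sum_i m_i$. For $i\notin I^*$ we have $\Delta_i=-g_i$, so $m_i=p_ih_i$.

**Part I: Confidence over a Window.** For $t\ge2$, let $W_t$ be the set of the $\lceil t/2\rceil$ steps $s$ with $t/2<s\le t$. Let $\mathcal G_t$ be the event that, for all $s\in W_t$ and $i\in[K]$,
$$|\hat p_{i,s}-p_i|\le u_{i,s},\qquad|\hat c_{i,s}-c_i|\le u_{i,s},\qquad|\hat q_{i,s}-q_i|\le v_{i,s}.$$
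The last condition is vacuous if $M_{i,s}=0$. Write $\bar{\mathcal G}_t$ for the complement.

**Lemma 2** $\mathbb P[\bar{\mathcal G}_t]\le48K/t^2$.

*Proof:* By (2), the successive observations behind each of the $3K$ estimates are i.i.d. in $[0,1]$ with the correct mean. (Extend any finite sequence by independent copies.) If $\mathcal G_t$ fails, then for one of these sequences and some $n\le t$, the average of the first $n$ terms differs from its mean by more than $\varepsilon=\sqrt{\alpha\log(t/2)/n}$. By Hoeffding's inequality [12], each such deviation has probability at most $2e^{-2n\varepsilon^2}=2(t/2)^{-2\alpha}\le16/t^3$. There are $3Kt$ choices. $\blacksquare$

**Part II: Counting Losses.** On $\mathcal G_t$, a loss requires selecting an arm that has rarely been selected.

**Lemma 3** *Suppose that $\mathcal G_t$ holds, $s\in W_t$ and $\ell_s>0$. Then some arm $i$ is selected at step $s$, and $M_{i,s}\le m_i\log t$.*

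*Proof:* We drop the subscript $s$. For every arm $k$,
$$p_k\le U_k\le p_k+2u_k,\qquad c_k-2u_k\le L_k\le c_k,\qquad q_k\le V_k\le q_k+2v_k.$$
It follows that
$$0\le\frac{c_k}{p_k}-\frac{L_k}{U_k}=\frac{c_k(U_k-p_k)+p_k(c_k-L_k)}{p_kU_k}\le\frac{2(c_k+p_k)}{p_k^2}\,u_k.$$
Since $q_k\le1$ and $u_k\le v_k$, we obtain
$$g_k\le\sigma_k\le\theta_k\le g_k+\kappa_kv_k.\tag{5}$$

If $J^*\ne0$, then $J^*$ is available, and it is listed by (5). So some arm $i$ is selected, and $\theta_i\ge\theta_{J^*}\ge g_{J^*}$. If $J^*=0$, then $\ell>0$ implies that some arm $i$ is selected, and $\theta_i\ge\sigma_i>0=g_{J^*}$. In both cases,
$$\Delta_i\le\ell=g_{J^*}-g_i\le\theta_i-g_i\le\kappa_iv_i.$$
This rearranges to $M_{i,s}\le m_i\log s\le m_i\log t$. $\blacksquare$

Let $\mathcal B_{i,t}:=\mathcal G_t\cap\{\ell_t>0,\ J_t=i\}$.

**Lemma 4** *(a) For every arm $i$, $\sum_{t=2}^T\mathbb P[\mathcal B_{i,t}]\le m_i\log T+1$.*

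*(b) For every $j\in I^*$, $\mathbb P[\mathcal B_{j,t}]\le e^Kt^me^{-\rho_jt/4}$.*

*Proof:* Each selection of arm $i$ raises its counter by one. Hence, for any $x\ge0$,
$$\text{at most }x+1\text{ steps }s\text{ satisfy }J_s=i\text{ and }M_{i,s}\le x.\tag{6}$$
Part (a) follows from Lemma 3 with $s=t$ and from (6) with $x=m_i\log T$.

For (b), suppose that $\mathcal B_{j,t}$ holds, so that $M_{j,t}\le m_j\log t$ by Lemma 3. We claim that every $j$-step $s\in W_t$ selects an arm $i$ with $M_{i,s}\le m_i\log t$. If $J_s=j$, this holds because $M_{j,s}\le M_{j,t}$. Otherwise $\ell_s>0$, by the definition of a $j$-step, and Lemma 3 applies.

Summing (6) over the arms, the number $S$ of $j$-steps in $W_t$ is thus at most $m\log t+K$ on $\mathcal B_{j,t}$. Unconditionally, $S$ is binomial with parameters $\lceil t/2\rceil$ and $\rho_j$, so
$$\mathbb E[e^{-S}]=\big(1-(1-e^{-1})\rho_j\big)^{\lceil t/2\rceil}\le e^{-\rho_jt/4}.$$
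Markov's inequality now gives
$$\mathbb P[\mathcal B_{j,t}]\le\mathbb P[S\le m\log t+K]\le e^Kt^me^{-\rho_jt/4}.\qquad\blacksquare$$

**Part III: Summing Up.** Let $\delta:=\max_{0\le i\le K}(1-g_i)$. By (3) and Lemma 3, for $t\ge2$,
$$\ell_t\le\delta\,\mathbb 1(\bar{\mathcal G}_t)+\sum_{i\in[K]}(1-g_i)\,\mathbb 1(\mathcal B_{i,t}).$$
Step $1$ contributes at most $K+1$ to the regret. For the other steps, apply Lemma 2 to the first term, Lemma 4(a) to the arms outside $I^*$, and Lemma 4(b) to the arms in $I^*$. This gives
$$R(T)\le\sum_{i\notin I^*}(1-g_i)\,m_i\log T+K+1+\delta\,(49K+\zeta),$$
where
$$\zeta:=\sum_{j\in I^*}\sum_{t\ge2}\min\big(1,\ e^Kt^me^{-\rho_jt/4}\big)$$
is finite by Assumption 2. For $i\notin I^*$, we have $(1-g_i)m_i=(1-g_i)p_ih_i=(c_i+p_i(1-q_i))h_i$. This proves Theorem 2. $\blacksquare$

### C. Remarks on the Bound

**Remark 1 (Assumption 2 cannot be dropped):** Take $K=2$ and $p_i=q_i=1$, with deterministic costs $c_1=1/4$ and $c_2=1/2$. Then $I^*=[1,2]$, so (4) would assert bounded regret. All estimates are exact, both arms are always listed, and the top arm is always selected. If arm $2$ were selected only finitely often, we would have $\theta_{2,t}\to\infty$ and $\theta_{1,t}\to3/4$, a contradiction. Each selection of arm $2$ loses $1/4$, so $R(T)\to\infty$.

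Our proof still gives a corrected statement for such instances. Apply Lemma 4(a) to the arms $j\in I^*$ with $\rho_j=0$. Then (4) holds without Assumption 2, once these arms are added to the sum with $h_j=m_j/p_j$.

**Remark 2 (Variants):** The proof uses the two scores only through (5). Theorem 2 therefore also holds when $\theta$ is used both to list and to sort, and when $\sigma$ is used for both. These are Algorithms 2 and 3 of [2], which are studied there by simulation.

**Remark 3 (Small $p_i$):** The truncation of $V_{i,t}$ in Algorithm 1 gives a second coefficient, which has no negative power of $p_i$. Fix $i\notin I^*$, and put $d=c_i-p_iq_i$ and $a=36\alpha\log T/d^2$. On $\mathcal B_{i,t}$ the arm is listed, so
$$c_i-2u_{i,t}\le L_{i,t}<\min(V_{i,t},1)\,U_{i,t}\le p_i(q_i+2v_{i,t})+2u_{i,t}.$$
Thus $d<4u_{i,t}+2p_iv_{i,t}$, which for $t\le T$ forces $N_{i,t}\le a$ or $M_{i,t}\le p_i^2a$. At most $a$ examinations have $1\le N_{i,t}\le a$, and by (2) each is a selection with conditional probability $p_i$. Together with (6), this gives $\sum_{t=2}^T\mathbb P[\mathcal B_{i,t}]\le p_ia+p_i^2a+1$. Hence (4) also holds with
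$$h_i=\frac{36\alpha(1+p_i)}{(c_i-p_iq_i)^2}.$$

## V. Conclusion

We have reproved the offline characterization and the regret upper bound for two-level CCB. Once each step is valued by the index of its selected arm, both the logarithmic and the constant term follow from counting selections. The argument gives explicit coefficients, allows ties among the optimal arms, and covers both variants of the algorithm proposed in [2].

## References

[1] R. Zhou, C. Gan, J. Yang, and C. Shen, "Cost-aware cascading bandits," in *Proc. IJCAI*, 2018, arXiv:1805.08638.

[2] D. Cheng, R. Huang, C. Shen, and J. Yang, "Cascading bandits with two-level feedback," in *Proc. IEEE ISIT*, 2022, doi:10.1109/ISIT50566.2022.9834892.

[3] Y. Kaluguri and N. Karamchandani, "Cascading bandits with noisy observations: Algorithms and regret bounds," arXiv:2610.29381, 2026.

[4] Y. Tamakoshi and S. Ito, "Tight gap-dependent regret bounds and problem-independent bounds for cost-aware cascading bandits," 2026. Abstract available: https://icml.cc/virtual/2026/83645

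[5] M. L. Weitzman, "Optimal search for the best alternative," *Econometrica*, vol. 47, no. 3, pp. 641–654, 1979.

[6] R. Kleinberg, B. Waggoner, and E. G. Weyl, "Descending price optimally coordinates search," arXiv:1603.07682, 2016.

[7] A. Belloni, Y. Chen, and Y. Wei, "Online Pandora's box for contextual LLM cascading," arXiv:2606.07392, 2026.

[8] R. Kleinberg, A. Niculescu-Mizil, and Y. Sharma, "Regret bounds for sleeping experts and bandits," *Machine Learning*, vol. 80, pp. 245–272, 2010.

[9] P. Auer, N. Cesa-Bianchi, and P. Fischer, "Finite-time analysis of the multiarmed bandit problem," *Machine Learning*, vol. 47, pp. 235–256, 2002.

[10] W. Wu, J. Yang, and C. Shen, "Stochastic linear contextual bandits with diverse contexts," in *Proc. AISTATS*, 2020, arXiv:2003.02681.

[11] M. Papini, A. Tirinzoni, M. Restelli, A. Lazaric, and M. Pirotta, "Leveraging good representations in linear contextual bandits," in *Proc. ICML*, 2021, arXiv:2104.03781.

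[12] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *Journal of the American Statistical Association*, vol. 58, no. 301, pp. 13–30, 1963.
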